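# Tsallis Smoothing in Zero-Sum Markov Games: How Depth and Entropy Index Limit the Actor's Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In payoff-based best-response learning, each player runs a critic that estimates action values and an actor that moves toward a smoothed best response. Ouhamma and Kamgarpour proposed Tsallis smoothing for zero-sum Markov games in which just one joint strategy is assumed to reach every state. We determine how much slower than the critic the actor must then be. For entropy index $1-1/m$, smoothing parameter $\eta$, and states reachable in $d$ steps, the critical ratio of step sizes is $\eta^{-(2md+\max\{2,m\})}$, up to logarithmic factors. Below this ratio the Nash gap settles at $O(1/\eta)$. Above it, some game prevents this, however small the steps. For the original algorithm the exponent is $4d+2$, so its stated guarantee, which uses exponent $15$, needs correction. Our corrected analysis also lowers the sample complexity exponent from $24d+32$ to $2d+6$.

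## 1 Introduction

Discounted zero-sum Markov games have stationary equilibria that value iteration can compute (Shapley, 1953). Players who see only states, their own actions and their own rewards must learn these equilibria instead. A classical approach pairs a fast critic with a slow actor (Leslie and Collins, 2003). Chen et al. (2023) combined it with value iteration and kept the ratio of the two step sizes fixed. Ouhamma and Kamgarpour (2023), abbreviated OK below, replaced softmax by Tsallis smoothing, aiming at polynomial guarantees under weak reachability. Two features of that proposal motivate our work.

**Depth.** Under weak reachability, reaching a state may require both players to choose bad actions several times in a row. The critic at that state is rarely updated, while the actor there moves at every step.

**Entropy index.** OK use index $1/2$, which is familiar from bandits (Zimmert and Seldin, 2021). The index controls how often bad actions are tried, and hence how old their estimates are. It is not apparent whether $1/2$ has any special role in games.

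Both features bear on the following question.

> ***How fast can the actor move, as a function of the depth of the game and the Tsallis index, before the dynamics lose the equilibrium?***

**Contributions.** We determine the exponent of the critical ratio for every depth and every index in $(0,1)$. We prove:

- a finite-sample guarantee below the critical ratio, from any initialization and with no mixing assumption;
- two matching obstructions, of which one is decisive for indices below $1/2$ and the other for indices above $1/2$;
- improved sample complexities, and a variant whose parameters do not depend on the depth.

**Organization.** Section 2 gives the setting, Section 3 the results, and Section 4 the ideas. The appendices contain complete proofs.

## 2 Preliminaries

**Notations.** The opponent of player $i$ is $-i$. For a vector $q$, put $\Delta_a(q)=\max_{a'}q_{a'}-q_a$. Positive constants $c,C$ may change between lines. They depend only on the parameters $m,A,\gamma,d,p,L$ introduced below, unless we say otherwise.

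### 2.1 Setting

The game has a finite state space $\mathcal S$, at most $A$ actions per player, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Player 1 receives $R(s,a^1,a^2)\in[-1,1]$ and player 2 receives its negative. Put $B=1/(1-\gamma)$. Play follows a single trajectory, and neither player sees the other's actions.

Writing $v_{\pi^1,\pi^2}$ for player 1's discounted value, the Nash gap of a stationary pair is
$$\mathrm{NG}(\pi)=\max_s\Big\{\max_{\hat\pi^1}v_{\hat\pi^1,\pi^2}(s)-\min_{\hat\pi^2}v_{\pi^1,\hat\pi^2}(s)\Big\}.$$

**Definition 1 (Depth).** A game has *depth $(d,p)$*, where $p>0$, if there is a stationary joint strategy $\pi_r$ such that for all $s,s'$ we have $P_{\pi_r}^j(s,s')\ge p$ for some $0\le j\le d$.

Assumption 1 of OK implies this with $d$ equal to their $d_r$. Depth zero means a single state. The stronger assumption of *strong reachability* bounds all expected hitting times by $L$ under every stationary pair.

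### 2.2 Step-size conditions in earlier work

Let $\rho$ be the actor step divided by the critic step, and let the target gap be of order $1/\eta$. For plain softmax, Chen et al. (2023) take $\rho$ exponentially small in $\eta$. In matrix games, $\rho\asymp\eta^{-3}$ is used with added uniform exploration (Chen et al., 2024), and with importance weighting and a tuned horizon (Faizal et al., 2024).

Theorem 1 of OK allows every $\rho\lesssim\eta^{-15}$, at any depth. It relies on their Lemma 2, which bounds state frequencies below by a multiple of $\delta^2$ when all action probabilities exceed $\delta$. The proof of that lemma applies a one-step likelihood ratio to a multi-step kernel. The true frequency can be of order $\delta^{2d}$, and we show that the difference affects the conclusion.

## 3 Algorithm and main results

### 3.1 Algorithm

For $m>1$ and $\eta\ge2$, Tsallis smoothing with index $1-1/m$ is
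$$\sigma(q)=\arg\max_{w}\Big\{\langle w,q\rangle+\frac{\mathcal H(w)}\eta\Big\},\qquad \mathcal H(w)=\frac m{m-1}\sum_a w_a^{1-1/m},$$
where $w$ ranges over the simplex. Put $\ell=A^{-1}(1+2B\eta)^{-m}$.

**Algorithm 1 (player $i$).** Set $v_0^i=0$. For episodes $n=0,\dots,N$:

1. Choose a start $(\pi_0^i,q_0^i)$. The state is not reset.
2. For $k=0,\dots,K-1$:
   - At every state, set $\pi^i_{k+1}(s)=\pi^i_k(s)+\beta_k\big(\sigma(q^i_k(s))-\pi^i_k(s)\big)$.
   - Play $a_k^i\sim\pi^i_{k+1}(s_k)$, and observe the reward $r_k^i$ and the state $s_{k+1}$.
   - Obtain $q^i_{k+1}$ by adding $\alpha_k\big(r^i_k+\gamma v_n^i(s_{k+1})-q_k^i(s_k,a_k^i)\big)$ to the entry $(s_k,a_k^i)$.
3. Set $v^i_{n+1}(s)=\langle\pi^i_K(s),q^i_K(s)\rangle$.

The output $\pi^{\rm out}$ is the last strategy played.

A start is *admissible* if $|q_0|\le B$ and $\pi_0\ge\ell$ entrywise. It may depend on the past. These bounds, and $|v|\le B$, then hold throughout by induction and Lemma 1 below. The *standard start* has $q_0=0$ and uniform $\pi_0$. With $m=2$ and the standard start, Algorithm 1 is the algorithm TBRVI of OK, whose smoothing parameter is $2\eta$.

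We take $\beta_k=\rho\alpha_k$ with $\rho\le1$, and measure *actor time* by $t_k=-\sum_{j<k}\log(1-\beta_j)$. For $\zeta,\delta\in(0,1)$, deterministic steps are *$(\zeta,\delta)$-fine* if, within the episode,
$$\frac{\alpha_k}2\le\alpha_{k+1}\le\alpha_k,\qquad \alpha_k\le\frac{c_*\zeta^2}{\log((k+2)|\mathcal S|/\delta)},$$
where $c_*$ is a sufficiently small constant. The steps $\alpha/(k+h)$ of OK are fine for all $K$ at once when $h$ is large.

### 3.2 Theoretical statement

Define
$$\boxed{\ \kappa=2md+\max\{2,m\}.\ }$$

**Theorem 1 (Nash gap bound).** Let the game have depth $(d,p)$. Suppose that $\rho\le c\,\eta^{-\kappa}/\log\eta$, that the steps are $(\eta^{-2},\delta/(N+1))$-fine, and that $t_K\ge C\log\eta$. Then, for any admissible starts, with probability at least $1-\delta$,
$$\mathrm{NG}(\pi^{\rm out})\le C(\gamma^N+1/\eta).$$
Under strong reachability the same holds with $\kappa$ replaced by $\max\{2,m\}$.

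For the converse, fix $m$ and $d$. Let $\mathcal G_d$ be the class of games of depth $(d,2^{-d})$ with $d+1$ states, at most three actions, and $\gamma=1/10$. In the next two theorems $\eta$ is sufficiently large, and the steps are any $(e^{-\log^2\eta},\delta)$-fine steps. The conclusions hold in any given episode with conditional probability at least $1-\delta$.

**Theorem 2 (Lagging estimates).** For every $M\ge1$ there is $C_M$ with the following property. If
$$C_M\,\eta^{-(2md+2)}\le\rho\le\log^{-7}\eta,$$
there is a game in $\mathcal G_d$ in which the standard start gives $\mathrm{NG}(\pi_k)\ge M/\eta$ for all $k$ with $t_k\ge C_M\log\eta$.

**Theorem 3 (Stale estimates).** If
$$\eta^{-(2md+m)}\log^2\eta\le\rho\le\log^{-7}\eta,$$
there are a game in $\mathcal G_d$ and an admissible start that give $\mathrm{NG}(\pi_k)\ge1/2$ for all $k$.

**Corollary 1 (Critical exponent).** Let $\rho=\eta^{-x}$ with $x>0$. Consider the guarantee that the gap is $O(1/\eta)$, uniformly over $\mathcal G_d$ and admissible starts, for sufficiently fine steps and all sufficiently large $t_K$ and $N$. It holds if $x>\kappa$ and fails if $x<\kappa$. For $m\le2$ the threshold is the same for the standard start alone.

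In particular, TBRVI has critical exponent $4d+2$, and Theorem 1 of OK does not hold as stated.

**Corollary 2 (Sample complexity).** With suitable parameters, Algorithm 1 outputs an $\epsilon$-Nash equilibrium with high probability using

1. $\tilde O(\epsilon^{-(\kappa+4)})$ samples from any admissible starts, or $\tilde O(\epsilon^{-6})$ under strong reachability with $m\le2$;
2. $\tilde O(\epsilon^{-(2d+6)})$ samples, for every $m$, if episodes use the standard start and stop at actor time $\log\eta+O(1)$.

**Corollary 3 (Unknown depth).** Modify Algorithm 1 as follows. Update the actor only at the current state, freeze a state's actor and critic after $K$ visits, and end the episode when all states are frozen. Then the conclusion of Theorem 1 holds with $\rho=c\,\eta^{-\max\{2,m\}}/\log\eta$, and no parameter depends on $d$ or $p$. The expected sample complexity is $\tilde O(\epsilon^{-(\kappa+4)})$.

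**Comparison with the state of the art.** We know of no earlier published necessary condition on $\rho$ for these dynamics. For matrix games and $m\le2$, Theorem 1 improves the exponent $3$ of Section 2.2 to $2$, and Theorem 2 shows that $2$ is optimal. Under weak reachability, Corollary 2 replaces the exponent $24d_r+32$ of OK by $2d_r+6$ for the same update rules.

Under strong reachability, Corollary 2 improves on the best-response bounds $\tilde O(\epsilon^{-8})$ of Chen et al. (2024) and $\tilde O(\epsilon^{-8-\nu})$ of Faizal et al. (2024), the latter for matrix games. Mirror descent is faster in that setting: Zhang (2026), improving on Cai et al. (2023), obtains an anytime $\tilde O(\epsilon^{-4})$ bound. That result does not cover weak reachability.

## 4 Proof sketch

### 4.1 Key properties of Tsallis entropy

**Lemma 1 (Tsallis map).** For all vectors $q$ and $e$,
$$A^{-1}(1+\eta\Delta_a(q))^{-m}\le\sigma_a(q)\le(1+\eta\Delta_a(q))^{-m},\qquad \|\nabla\sigma(q)e\|_1\le2m\eta\sum_a\sigma_a(q)|e_a|.$$

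Every state is therefore visited with frequency $\mu\gtrsim\eta^{-2md}$. In actor time, the estimate of action $a$ relaxes at rate $\lambda\pi_a$, where $\lambda\asymp\mu/\rho$.

The main observation is that an action gathers probability before it becomes a best response. Suppose its value is $b/\eta$ below the best, with $1\le b\lesssim\eta$. Values move at bounded speed, so it has been about this close for a time $b/\eta$. Hence $\pi_a\gtrsim b^{1-m}/\eta$. The error $1/(\lambda\pi_a)$ of its estimate is below its distance $b/\eta$ provided that
$$\lambda\gtrsim\eta^2b^{m-2}.$$
The worst scale is $b=1$ when $m<2$, and $b=\eta$ when $m>2$. At index $1/2$ all scales give the same condition. Lemma 3 makes this argument rigorous.

### 4.2 Drift inequalities

**Strategy drift.** We use a smoothed duality gap. It is the Tsallis analogue of the Lyapunov function of Faizal et al. (2024), which builds on Harris (1998). The critic perturbs its drift by $(\eta/\lambda)\sum_a\sigma_a/\pi_a$. This sum can be large at a given moment. However, $\sigma_a/\pi_a=1+\frac{d}{dt}\log\pi_a$, so its integral costs only a logarithm.

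**Value drift.** As in Chen et al. (2023), we control $v^1+v^2$ and then use Shapley's contraction.

### 4.3 Discussion

**Tightness.** Both lower bounds place a small matrix game behind $d$ gates. In Theorem 2, the critic's lag amplifies the rotation around a mixed equilibrium, as delay does in a feedback loop. In Theorem 3, abandoned actions keep their low estimates. This is related to the hot stove effect (Denrell and March, 2001) and to the oscillations that Goll et al. (2025) attribute to unequal update frequencies in Q-learning.

**Longer episodes can hurt.** Let $d\ge1$ and use the ratio from the proof of Corollary 2(2). Short episodes give gap at most $C/\eta$ on all of $\mathcal G_d$. By Theorem 2, on some game all sufficiently long episodes give gap at least $M/\eta$, with $M$ as large as we wish.

## 5 Conclusion

Each level of depth costs the actor a factor $\eta^{2m}$ in speed. Apart from depth, $1/2$ is the largest index for which the minimal separation $\eta^2$ suffices from every start. Updating the actor only at visited states removes depth from the ratio.

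Our lower bounds concern this family of dynamics, and we do not claim that the sample complexities are optimal. For $m>2$ and the standard start alone, we locate the critical exponent only in $[2md+2,\,2md+m]$.

## References

- D. Bertsekas and J. Tsitsiklis (1991). An analysis of stochastic shortest path problems. *Mathematics of Operations Research*.
- Y. Cai, H. Luo, C.-Y. Wei and W. Zheng (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. arXiv:2303.02738.
- Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar and A. Wierman (2023). A finite-sample analysis of payoff-based independent learning in zero-sum stochastic games. arXiv:2303.03100.
- Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar and A. Wierman (2024). Decentralized best-response-based learning in two-player zero-sum stochastic games: a finite-sample analysis. arXiv:2409.01447.
- J. Denrell and J. March (2001). Adaptation as information restriction: the hot stove effect. *Organization Science*.
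- F. Z. Faizal, A. Ozdaglar and M. Wainwright (2024). Finite-sample guarantees for best-response learning dynamics in zero-sum matrix games. arXiv:2407.20128.
- D. Goll, J. Heitzig and W. Barfuss (2025). Deterministic model of incremental multi-agent Boltzmann Q-learning: transient cooperation, metastability, and oscillations. arXiv:2501.00160.
- C. Harris (1998). On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior*.
- D. Leslie and E. Collins (2003). Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Annals of Applied Probability*.
- R. Ouhamma and M. Kamgarpour (2023). Learning in zero-sum Markov games: relaxing strong reachability and mixing time assumptions. arXiv:2312.08008. We refer to the version whose Corollary 1 has exponent $24d_r+32$.
- M. Sayin, K. Zhang, D. Leslie, T. Başar and A. Ozdaglar (2021). Decentralized Q-learning in zero-sum Markov games. arXiv:2106.02748.
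- L. Shapley (1953). Stochastic games. *PNAS*.
- Y. Zhang (2026). Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.
- J. Zimmert and Y. Seldin (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*.

## Appendix A: Notations

Fix an episode and condition on its past. Let $\mathcal F_k$ be the history up to and including $s_k$. It determines $q_k$ and $\pi_{k+1}$. We usually omit the player and the state.

Set $q(t)=q_k$ on $[t_k,t_{k+1})$, and let $\pi(t)$ solve
$$\dot\pi=\sigma(q)-\pi,\qquad\pi(0)=\pi_0.\tag{1}$$
Then $\pi(t_k)=\pi_k$ exactly, so there is no discretization error. Derivatives are understood almost everywhere.

Let $Q^i$ be player $i$'s stage matrix, whose entries are her reward plus $\gamma\,\mathbb E\,v_n^i(s')$. Her target is $u^i(t)=Q^i\pi^{-i}(t)$. It satisfies $|u_a|\le B$ and $|\dot u_a|\le2B$.

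For a pair $(s,a)$, let $I_k$ indicate that it is played at step $k$. On this event let $\xi_k=r_k+\gamma v_n(s_{k+1})-u_a(t_{k+1})$, and otherwise let $\xi_k=0$. Then $|\xi_k|\le2B$, and $\xi_k$ has mean zero given $\mathcal F_k$ and $I_k$. Define
$$z_0=0,\qquad z_{k+1}=(1-\alpha_kI_k)z_k+\alpha_kI_k\xi_k,\qquad\hat q=q-z.$$
For $\tau\le t$, with $k$ ranging over $\tau<t_{k+1}\le t$, put
$$\Sigma_a(\tau,t)=\sum_k\alpha_kI_k,\qquad W_a(\tau,t)=\prod_k(1-\alpha_kI_k).$$
At time $t_{k+1}$, the value $\hat q_a$ moves a fraction $\alpha_kI_k$ of the way to $u_a(t_{k+1})$. Consequently,
$$\hat q_a(t)=W_a(\tau,t)\,\hat q_a(\tau)+(1-W_a(\tau,t))\,\bar u_a,\tag{2}$$
where $\bar u_a$ is a convex combination of values of $u_a$ on $[\tau,t]$. Also,
$$(\hat q_a-u_a)(t)=W_a(\tau,t)(\hat q_a-u_a)(\tau)-\int_\tau^tW_a(\tau',t)\,\dot u_a(\tau')\,d\tau'.\tag{3}$$

## Appendix B: Supporting lemmas

### B.1 Tsallis entropy

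*Proof of Lemma 1.* The optimality conditions give $\sigma_a=(x+\eta\Delta_a)^{-m}$ for a scalar $x>0$. The largest coordinate $x^{-m}$ lies in $[1/A,1]$, so $1\le x\le A^{1/m}$. This proves the first claim.

Differentiation gives $(\nabla\sigma\,e)_a=w_a(e_a-\bar e)$, where $w_a=m\eta\sigma_a^{1+1/m}$ and $\bar e$ is the $w$-weighted mean of $e$. Its $\ell_1$ norm is at most $2\sum_aw_a|e_a|$. ∎

### B.2 Sampling

Say that the run is *$(H,\mu)$-visiting* if, given $\mathcal F_k$, each state appears among $s_k,\dots,s_{k+H-1}$ with probability at least $\mu$. Only windows inside the episode are needed.

If all action probabilities are at least $\ell$, then $\Pr(s_{k+j}=s\mid\mathcal F_k)\ge\ell^{2j}P^j_{\pi_r}(s_k,s)$. Depth $(d,p)$ therefore gives $H=d+1$ and $\mu=p\ell^{2d}$.

Strong reachability gives $H=\lceil2L\rceil$ and $\mu=1/2$, by Markov's inequality. Here we use a standard fact: in a finite MDP where every stationary policy reaches $s$, the largest expected hitting time over all policies is attained by a deterministic stationary one (Bertsekas and Tsitsiklis, 1991).

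**Lemma 2 (Noise and visits).** Suppose that the run is $(H,\mu)$-visiting and the steps are $(\zeta,\delta)$-fine. Put $\lambda=c_0\mu/\rho$, with $c_0=c_0(H)$ small. With probability at least $1-\delta/2$, for all players, pairs $(s,a)$ and times,
$$|z_k|\le\zeta,\qquad W_a(\tau,t)\le\exp\Big(\zeta-\lambda\int_\tau^t\pi_a\Big).\tag{4}$$

*Proof.* The increments of $z$ are at most $4B\alpha_0\le\zeta/4$ in size. If $z_k>\zeta$, its last passage above $\zeta/2$ gives an index $j<k$ with
$$S_{j,k}:=\sum_{l=j}^{k-1}\alpha_lI_l(\xi_l-\zeta/2)\ge\zeta/4.$$
For fixed $j$, Hoeffding's lemma shows that $\exp(\zeta S_{j,k}/(4B^2\alpha_j))$ is a supermartingale in $k$. By Ville's inequality, the displayed event occurs for some $k$ with probability at most $\exp(-\zeta^2/(16B^2\alpha_j))$. The negative side is symmetric.

For the second claim, fix $j$ and cut the steps into blocks of length $H$ starting at $k_l=j+lH$. Let $Y_l$ indicate that $(s,a)$ is played in block $l$, and let $\bar\alpha_l$ be the block's smallest step. Since $\pi_{k+1}\ge\pi_k/2$,
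$$\Pr(Y_l=1\mid\mathcal F_{k_l})\ge p_l:=\mu2^{-H}\pi_{k_l}(a\mid s).$$
For $x\in[0,1]$ we have $\mathbb E[e^{-xY_l}\mid\mathcal F_{k_l}]\le e^{-xp_l/2}$. Take $x=\bar\alpha_l/\alpha_j$ and apply Ville's inequality. Except with probability $e^{-\zeta/(2\alpha_j)}$, all partial sums satisfy
$$\sum_l\bar\alpha_lY_l\ge\frac12\sum_l\bar\alpha_lp_l-\frac\zeta2.$$
The integral of $\pi_a$ over block $l-1$ is at most $C\rho\bar\alpha_l\pi_{k_l}(a\mid s)$. The last two blocks meeting $[\tau,t]$ contribute at most $4H\rho\alpha_0$ to the integral. Taking $j$ to be the first step counted in $\Sigma_a(\tau,t)$, we obtain $\Sigma_a\ge\lambda\int\pi_a-\zeta$. Now use $W_a\le e^{-\Sigma_a}$.

For small $c_*$, the failure probabilities sum to at most $\delta/2$ over $j$, players and pairs. ∎

## Appendix C: Nash gap analysis

### C.1 Inner loop

**Lemma 3 (Tracking).** Suppose that (4) holds with $\zeta\le1/\eta$ and $\lambda\ge C\eta^{\max\{2,m\}}$. For $t\ge T_*:=\log(13B\eta\lambda)$,
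$$|q_a-u_a|\le\zeta+\frac{20B}{\lambda\pi_a},\qquad\|\sigma(q)-\sigma(u)\|_1\le C\eta\zeta+\frac{C\eta}\lambda\sum_a\frac{\sigma_a(q)}{\pi_a}.$$

*Proof.* By (3), (4) and $e^\zeta\le3$, we have $|q_a-u_a|\le E_a+\zeta$, where
$$\dot E_a=-\lambda\pi_aE_a+6B,\qquad E_a(0)=6B.$$
Put $r(t)=1+13B\eta e^{-t}$ and $b_a=\eta\Delta_a(u)+r$. Then $1\le b_a\le16B\eta$ and $|\dot b_a|\le17B\eta$. The hypothesis on $\lambda$ ensures
$$\lambda b_a^{2-m}\ge C'\eta^2,\tag{5}$$
with $C'$ as large as we wish.

*Step 1: comparing responses.* Suppose that $\eta E_a\le b_a/2$ for all $a$, and let $\tilde q$ lie on the segment from $u$ to $q$. Then $\eta|\tilde q_a-u_a|\le b_a/2+1$, so $\eta|\max\tilde q-\max u|\le r/2+1$. It follows that
$$\tfrac12\eta\Delta_a(u)-r-2\le\eta\Delta_a(\tilde q)\le\tfrac32\eta\Delta_a(u)+r+2.$$
Lemma 1 and $\Delta_a(\tilde q)\ge0$ give
$$\sigma_a(\tilde q)\ge A^{-1}(4b_a)^{-m},\qquad\text{and}\qquad\sigma_a(\tilde q)\le(b_a/10)^{-m}\ \text{ if }r\le2.\tag{6}$$

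*Step 2: two bounds that sustain each other.* Let $c_1=4^{-m}/(17ABm)$. We claim that at all times, for all $a$,
$$E_a<\bar E_a:=\frac{b_a}{2\eta},\qquad\pi_a\ge\underline\pi_a:=\frac{c_1b_a^{1-m}}\eta.\tag{7}$$
Both hold at time zero, because $b_a(0)\ge13B\eta$ and $\pi_a(0)\ge\ell$. Up to the first time that some $E_a$ equals $\bar E_a$, (6) gives
$$\dot{\underline\pi}_a+\underline\pi_a\le17Bmc_1b_a^{-m}\le\sigma_a(q).$$
Comparison with (1) yields $\pi_a\ge\underline\pi_a$ up to that time. On the same interval, (5) gives
$$\dot{\bar E}_a+\lambda\pi_a\bar E_a\ge-9B+\frac{c_1\lambda b_a^{2-m}}{2\eta^2}\ge6B.$$
Thus $\frac d{dt}(\bar E_a-E_a)\ge-\lambda\pi_a(\bar E_a-E_a)$, and the difference cannot reach zero. This proves (7).

*Step 3: sharpening the error.* For $t\ge\log(13B\eta)$ we have $r\le2$, and (5)–(7) give
$$\sigma_a(q)/\pi_a^2\le C\eta^2b_a^{m-2}\le\lambda/2.$$
Hence $g_a=\pi_aE_a$ satisfies
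$$\dot g_a\le\sigma_a(q)E_a-\lambda\pi_ag_a+6B\pi_a\le-\frac{\lambda\pi_a}2\Big(g_a-\frac{12B}\lambda\Big).\tag{8}$$
We have $g_a\le8B$ by (7), and $\lambda\pi_a\ge\lambda\ell\ge2$. After a further time $\log\lambda$, therefore, $g_a\le20B/\lambda$. This is the first claim.

By (6), $\sigma_a(\tilde q)\le C\sigma_a(q)$ along the segment from $u$ to $q$. Integrating the derivative bound of Lemma 1 gives the second claim. ∎

At a fixed state, put $\tilde u^1=Q^1\pi^2$ and $\tilde u^2=-(Q^1)^\top\pi^1$. The *stage gap* is $\max\tilde u^1+\max\tilde u^2$. With $D_n=\|v_n^1+v_n^2\|_\infty$, we have $\|\tilde u^i-u^i\|_\infty\le D_n$.

**Lemma 4 (Strategy drift).** If the conclusions of Lemma 3 hold for both players from time $T_*$ on, the stage gap at time $t\ge T_*$ is at most
$$C\Big(e^{-(t-T_*)}+\frac1\eta+\eta(\zeta+D_n)+\frac{\eta\log\eta}\lambda\Big).$$

*Proof.* Let $U=\sum_i\max_w\{\langle w,\tilde u^i\rangle+\mathcal H(w)/\eta\}$. It is at least the stage gap and at most $C$. With $\bar\sigma^i=\sigma(\tilde u^i)$, the envelope theorem gives
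$$\dot U=-\sum_i\langle\bar\sigma^i,\tilde u^i\rangle+\langle\bar\sigma^1,Q^1(\sigma(q^2)-\bar\sigma^2)\rangle-\langle\sigma(q^1)-\bar\sigma^1,Q^1\bar\sigma^2\rangle.$$
By Lemmas 1 and 3,
$$\dot U\le-U+\frac C\eta+C\eta(\zeta+D_n)+\frac{C\eta}\lambda\sum_{i,a}\frac{\sigma_a(q^i)}{\pi^i_a}.$$
Equation (1) gives $\sigma_a/\pi_a=1+\frac d{dt}\log(\pi_a/\ell)$, and $0\le\log(\pi_a/\ell)\le\log(1/\ell)$. Integration by parts yields
$$\int_{T_*}^te^{-(t-\tau)}\frac{\sigma_a}{\pi_a}\,d\tau\le1+\log(1/\ell)\le C\log\eta.$$
Integrating the inequality for $U$ finishes the proof. ∎

### C.2 Outer loop: proof of Theorem 1

With probability at least $1-\delta$, (4) holds in every episode with $\zeta=\eta^{-2}$. It remains true when $\lambda$ is decreased, so we may take $\lambda=C\eta^{\max\{2,m\}}\log\eta$. Then $T_*\le C\log\eta$. At the end of each episode, Lemmas 3 and 4 give, at every state,
$$|\langle\pi^i,q^i-u^i\rangle|\le C\eta^{-2},\qquad\text{stage gap}\le C/\eta+C\eta D_n.$$

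The first bound implies $D_{n+1}\le\gamma D_n+C\eta^{-2}$. As $D_0=0$, we get $D_n\le C\eta^{-2}$, so all final stage gaps are at most $C/\eta$. Thus $v^1_{n+1}(s)$ is within $C/\eta$ of the value of $Q^1$. Shapley's operator is a $\gamma$-contraction with fixed point $v_*$, so $\|v_N^1-v_*\|_\infty\le B\gamma^N+C/\eta$.

In the stage games built from $v_*$, the output therefore has gap at most $e=C(\gamma^N+1/\eta)$. Iterating the Bellman inequalities shows that each best-response value is within $Be$ of $v_*$. Hence $\mathrm{NG}(\pi^{\rm out})\le2Be$. ∎

## Appendix D: Proof of corollaries

**Corollary 1.** Theorem 1 covers $x>\kappa$. Theorem 2 covers $x<2md+2$, and Theorem 3 covers $x<2md+m$.

For the last assertion take $m=2$, $d=4$ and $\rho=\eta^{-16}$. In the game of Appendix E, always opening the gates gives a positive, doubly stochastic kernel. So Assumption 1 of OK holds with $\mu_{r,\min}=1/5$, and their ratio condition holds for large $\eta$.

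Take $\beta_k=3/(k+h)$ with $h$ large. These steps are fine and meet their remaining step conditions. Let the episode length, and then the number of episodes, tend to infinity. Their bound on the expected gap tends to a numerical constant times $1/\eta$. Theorem 2 with $\delta=1/2$ gives the lower bound $M/(2\eta)$, a contradiction for large $M$. ∎

**Corollary 2.** Take $\eta\asymp1/\epsilon$, $N\asymp\log\eta$ and constant steps $\alpha=\tilde\Theta(\eta^{-4})$. Then $K=\tilde O(\eta^4/\rho)$ suffices, which proves part 1.

For part 2, stop at the first $t_K\ge1+\log\eta$. By (1), $\pi_a\ge e^{-t}/A\ge c/\eta$ throughout, so $\mu\ge c\eta^{-2d}$. Using the initial distribution in this way follows Faizal et al. (2024). Choose $\rho=c\eta^{-2d-2}/\log\eta$, so that (4) holds with $\lambda=C\eta^2\log\eta$.

Now $\sigma_a/\pi_a^2\le\lambda/2$ from time zero, so (8) holds throughout. Since $\pi_a\ge1/(eA)$ on $[0,1]$, we obtain $g_a\le20B/\lambda$ for $t\ge1$, and hence $\eta E_a\le1/2$. Step 1 of Lemma 3 then applies with $r\equiv1$. The conclusions of that lemma hold with $T_*=1$, and Lemma 4 and Section C.2 apply unchanged. ∎

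**Corollary 3.** Use constant steps, and index each state's updates by its visit count, as in Sayin et al. (2021). The visit times are almost surely finite stopping times. In this indexing Lemma 2 holds with $H=\mu=1$, and Appendix C applies with $K=\tilde O(\eta^{4+\max\{2,m\}})$. The expected episode length is at most $|\mathcal S|K(d+1)/(p\ell^{2d})$. ∎

## Appendix E: The hard games

Here $\zeta=e^{-\log^2\eta}$ and $\gamma|v|\le1/9$. The notation $o(1)$ refers to $\eta\to\infty$, uniformly in time and in the permitted $\rho$.

### E.1 Gates

The states are $0,\dots,d$. At each *gate* $s<d$, one action is called *open*, and
$$R=\mathbf 1\{a^2=\text{open}\}-\mathbf 1\{a^1=\text{open}\}.$$
The rewards at state $d$ are specified later. With probability
$$\varepsilon=\max\{\eta^{-2md},\rho\log^6\eta\},$$
the next state is uniform. Otherwise it is $s+1$ if $s<d$ and both players open, and $0$ in all other cases.

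For $d\ge1$ we have $\varepsilon\le1/2$, so always opening shows that the depth is $(d,2^{-d})$. The case $d=0$ is immediate. The run is $(2,\varepsilon/(d+1))$-visiting, so Lemma 2 applies with
$$\lambda=c\max\{\eta^{-2md}/\rho,\ \log^6\eta\}.\tag{9}$$

Transitions from $d$ do not depend on the actions. The continuation term there is thus a constant of size at most $1/9$, which we subtract from each player's $q$ and $u$. Deviations at $d$ alone show that NG is at least the gap of the reward matrix at $d$.

A *closed start* at the gates has $q_{\rm open}=-1$, all other entries zero, and $\pi=\sigma(q)$. Put $T_g=0$ for this start, and $T_g=1+m\log\eta$ for the standard start.

**Lemma 5 (Rare visits).** With probability at least $1-\delta$, (4) holds and, at state $d$,
$$\Sigma_a(\tau,t)\le C\lambda\int_\tau^t\pi_a+\zeta\qquad(T_g\le\tau\le t).\tag{10}$$

*Proof.* First work on the event (4). If the opponent opens with probability $y$, then $u_{\rm open}\le y-8/9$, while every other action has $u_a\ge-1/9$. By (2), those other actions always have $\hat q_a\ge-1/9$.

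From the standard start, $y\le0.6$ and $\pi_a\ge1/4$ until time $1/10$. By (2) and (4), $\hat q_{\rm open}(1/10)\le-1/4$. This bound persists while $y\le0.6$. It implies $\sigma_{\rm open}\le C\eta^{-m}$, which in turn keeps $y\le0.6$. Hence $\pi_{\rm open}\le C\eta^{-m}$ from time $T_g-1/2$ on. With the closed start, the same holds from time zero.

Let $J_k$ indicate that this last bound holds at all gates for the strategies played in the $d$ steps before $k$. Being at $d$ at step $k\ge d$ requires either a uniform jump in these steps or $d$ consecutive joint openings. Since $(d+1)\beta_0\le\ell$,
$$\Pr(I_kJ_k=1\mid\mathcal F_{k-d})\le\big(d\varepsilon+(C\eta^{-m})^{2d}\big)\,2\pi_{k-d}(a\mid d)\le C\varepsilon\,\pi_{k-d}(a\mid d).$$

Split the indices into residue classes modulo $d+1$. In each class argue as in Lemma 2, now using $\mathbb Ee^{xY}\le e^{2x\mathbb EY}$ for an indicator $Y$ and $x\in[0,1]$. Except with probability $\delta/2$, this bounds every interval sum of $\alpha_kI_kJ_k$ by $C\varepsilon\sum\alpha_k\pi_{k-d}(a\mid d)+\zeta/2$. Boundary steps contribute $O(\alpha_0)$, and $\varepsilon/\rho\le C\lambda$. This gives (10). ∎

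From now on we work on this event, at state $d$. We use $1-W_a\le\Sigma_a$ and $W_a\ge e^{-2\Sigma_a}$.

### E.2 Proof of Theorem 2

**The game.** Use actions $\pm1$. Write $\sigma_+-\sigma_-=\phi(\eta(q_+-q_-)/2)$. The optimality conditions give
$$\phi^{-1}(x)=\tfrac12\Big[\big(\tfrac{1-x}2\big)^{-1/m}-\big(\tfrac{1+x}2\big)^{-1/m}\Big].$$
So $\phi$ is odd, smooth and independent of $\eta$, with positive bounded derivative.

Let $\Gamma\ge1$ be a constant chosen below, and put
$$\omega=\sqrt{\Gamma\lambda},\qquad y_*=\frac{\phi^{-1}(1/2)}\omega,\qquad x_0=\frac12+\frac{\phi^{-1}(y_*)}\omega.$$
Set $R(d,a^1,a^2)=(\omega/\eta)(a^1-x_0)a^2$. By (9), $\omega\to\infty$, so $x_0\in[1/2,3/4]$. Also $\omega\le\eta/2$ if $C_M$ is large, so $|R|\le1$.

Let $x,y$ be the players' mean actions. Define $X=\omega(x-1/2)$ and $Y=\omega(y-y_*)$, with estimates
$$\bar Y=\tfrac\eta2(q^1_+-q^1_-)-\omega y_*,\qquad\bar X=-\tfrac\eta2(q^2_+-q^2_-)+\phi^{-1}(y_*).$$
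Write $Z=(X,Y)$, $\bar Z=(\bar X,\bar Y)$ and $|Z|=|X|+|Y|$. If $q=u$, then $\bar Z=Z$. Equation (1) becomes
$$\dot X=\omega F(\bar Y)-X,\qquad\dot Y=-\omega G(\bar X)-Y,\tag{11}$$
where $F(Y)=\phi(Y+\phi^{-1}(1/2))-1/2$ and $G(X)=\phi(X-\phi^{-1}(y_*))+y_*$. Both functions are increasing and vanish at zero.

Put $\Phi=\int_0^XG+\int_0^YF$, so that $\Phi\le2|Z|$. The gap of the reward matrix is at least
$$\frac\omega\eta\Big(\frac{|y|}4+|x-x_0|\Big)\ge\frac{|Z|-C}{4\eta}.$$
We can therefore fix $M'\ge4$ so that $\Phi\ge M'$ implies $\mathrm{NG}\ge M/\eta$.

Let $\Omega=\{\Phi\le M'\}$, which is bounded uniformly in $\eta$. Constants may now depend on $M'$, but not on $\Gamma$. Within distance one of $\Omega$ we have $F',G'\ge c$ and
$$\Phi\asymp F(Y)^2+G(X)^2\asymp XG(X)+YF(Y)\asymp|Z|^2.\tag{12}$$

**The lag.** Put $w=\log^2\eta/\lambda$ and $\zeta_0=\zeta^{1/10}$. By (9), $\omega w=o(1)$. We always have $|\dot Z|\le4\omega$.

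If $t\ge w$ and $Z(t)$ is within distance one of $\Omega$, all action probabilities exceed $1/5$ on $[t-w,t]$. Equations (3) and (4) then give
$$\bar Y-Y=-\int_{t-w}^t\bar W^1\dot Y+O(\zeta_0),\qquad\bar X-X=-\int_{t-w}^t\bar W^2\dot X+O(\zeta_0).\tag{13}$$
Here $\bar W^1=\frac{1-x_0}2W^1_++\frac{1+x_0}2W^1_-$ and $\bar W^2=\frac12(W^2_++W^2_-)$, evaluated at $(\cdot,t)$. The numbers $\chi_i=\lambda\int_{t-w}^t\bar W^i$ lie in $[0,C]$ by (4). For $t\ge T_g+1$ they are at least $c$, by (10).

**Repulsion.** Since $x(0)=0$, the trajectory starts outside $\Omega$ and cannot enter before time $1/5$. Consider an interval $[T,T']$ with $\Phi(T)=M'$, on which $Z\in\Omega$ and $|Z|\ge\sqrt{\zeta_0}$. On $[T-w,T]$ we have $|Z|\ge1$, and (13) gives $|\bar Z-Z|=o(1)$.

Suppose that $|\bar Z-Z|\le|Z|$ on $[T-w,t)$, where $T\le t\le T'$. By (11), $|\dot Z|\le C\omega|Z|$ there. Hence $Z(\tau)=Z(t)+o(|Z(t)|)$ for $\tau\in[t-w,t]$, and (13) gives
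$$|\bar Z(t)-Z(t)|\le C(\omega/\lambda)|Z(t)|+C\zeta_0=o(|Z(t)|).$$
By right-continuity the supposition never fails. So $|\bar Z-Z|=o(|Z|)$ on all of $[T-w,T']$.

We may now substitute (11) into (13). Since $\zeta_0=o(\omega|Z|/\lambda)$, on $[T,T']$ we get
$$\bar Y-Y=\frac\omega\lambda\big(\chi_1G(X)+o(|Z|)\big),\qquad\bar X-X=-\frac\omega\lambda\big(\chi_2F(Y)+o(|Z|)\big).$$
It follows that
$$\begin{aligned}\dot\Phi&=\omega G(X)\big(F(\bar Y)-F(Y)\big)-\omega F(Y)\big(G(\bar X)-G(X)\big)-XG(X)-YF(Y)\\&=\Gamma\big(\chi_1F'\,G(X)^2+\chi_2G'\,F(Y)^2\big)-XG(X)-YF(Y)+o(|Z|^2),\end{aligned}$$
with $F'$ and $G'$ taken at intermediate points. By (12), $\dot\Phi\ge-C\Phi$. For a large enough constant $\Gamma$, also $\dot\Phi\ge\Phi$ when $t\ge T_g+1$.

During any stay in $\Omega$, therefore, $\Phi\ge M'e^{-C(T_g+1)}\ge\eta^{-C}$. This is far larger than $\zeta_0$, so the restriction $|Z|\ge\sqrt{\zeta_0}$ never binds. After time $T_g+1$, the function $\Phi$ grows exponentially while in $\Omega$. It reaches $M'$ by time $C\log\eta$ and cannot fall below it again. ∎

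### E.3 Proof of Theorem 3

Put rock–paper–scissors at state $d$. Against the mixed action $y$, each player has $u_j=y_{j-1}-y_{j+1}$ for $j\in\mathbb Z_3$. Use the closed start at the gates. At $d$, start from $q=(0,-1,-1)$, after subtraction of the continuation constant, and $\pi=\sigma(q)$. This start is admissible, and $\hat q\in[-1,1]^3$ at all times.

Put $\nu=\lambda\eta^{-m}$. By (9), $\lambda\to\infty$ and $\nu\log\eta\to0$. Call an action *dormant* if $\pi_a\le\eta^{-m}\log\eta$. For any fixed $c'\in(0,1)$ we have two facts.

- **(F1)** If $t\ge1$ and $\pi_a(t)\ge c'$, then $\hat q_a(t)=u_a(t)+o(1)$. Indeed, $\pi_a\ge c'/2$ during the preceding time $c'/2$, so (3) and (4) apply.
- **(F2)** While $\Delta_a(\hat q)\ge c'$, we have $\sigma_a\le C(c')\eta^{-m}$. If this holds on $[\tau,t)$ and $a$ is dormant at $\tau$, then $a$ stays dormant and $|\hat q_a(t)-\hat q_a(\tau)|\le C(c')\nu(t-\tau)+o(1)$. This follows from Lemma 1, (2), (10) and $\int_\tau^t\pi_a\le\pi_a(\tau)+\int_\tau^t\sigma_a$.

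Let $\theta\le1/20$ be a positive constant chosen below. Suppose that at time $T_0$, for both players,
$$\text{actions 1 and 2 are dormant},\qquad\hat q_0\ge-2\theta,\qquad\hat q_1\le-\tfrac34,\qquad\hat q_2\le-1+3\theta.\tag{14}$$
This holds at time zero. We show that it recurs with the labels shifted by one, and that action 2 stays dormant in between.

**Waiting.** Let $T_1$ be the first time after $T_0$ at which some player has $\pi_1=\theta$. Until then, as long as action 2 is dormant for both players,
$$u_0\ge-\theta,\qquad u_1\ge0,\qquad u_2\le-1+3\theta.$$
By (2), the bounds on $\hat q_0$ and $\hat q_2$ in (14) persist. By (F2), action 2 does stay dormant. If $T_1$ never occurs, it stays dormant to the end of the episode.

While $\hat q_1\le-1/2$, fact (F2) applies to action 1 with $c'=0.4$. Hence $T_1-T_0\ge c/\nu\ge1$, with $c$ independent of $\theta$. Since $\pi_1\ge\ell\ge c\eta^{-m}$, (4) gives $W_1(T_0,T_1)\le1-c_2$ for a constant $c_2\in(0,1/2]$ independent of $\theta$. Fix $\theta=c_2/10$. By (2), both players have
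$$\hat q_1(T_1)\ge-1+10\theta.$$

**Switching.** Put $T_2=T_1+6/\theta$ and $T_3=T_2+m\log\eta$. We claim that on $[T_1,T_3]$, for both players, action 2 is dormant and
$$\hat q_1\ge-1+10\theta,\qquad\hat q_2\le-1+4\theta.$$
Indeed, dormancy gives $u_1\ge-o(1)$, which preserves the first inequality. The two inequalities let us apply (F2). This preserves dormancy and moves $\hat q_2$ by only $o(1)$, because $\nu\log\eta\to0$. So none of the three properties can be the first to fail.

On this interval $u_1-u_0=1-o(1)$. Whenever $\theta/2\le\pi_1\le1-\theta/2$, facts (F1) and (F2) give $\sigma_1=1-o(1)$, so $\dot\pi_1\ge\theta/3$. The player who triggered $T_1$ thus has $\pi_1\ge1-\theta$ from time $T_1+3/\theta$ on.

Her opponent then has $u_0\le-1+\theta+o(1)$. If the opponent has $\pi_1\le\theta/2$, then (F1) gives $\hat q_0\le-1+2\theta$, and again $\sigma_1=1-o(1)$. So both players have $\pi_1\ge1-\theta$ on $[T_2,T_3]$.

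At time $T_2$, (1) still gives $\pi_0\ge\frac12e^{-6/\theta}$. By (F1), $\hat q_0(T_2)\le-1+2\theta$, and (2) preserves this until $T_3$. Also $\hat q_1\ge-2\theta$ on $[T_2,T_3]$, by (F1). Hence $\sigma_0\le C\eta^{-m}$ there, and action 0 is dormant at $T_3$. Thus (14) holds at $T_3$ with $(1,2,0)$ in place of $(0,1,2)$.

**The gap.** By induction, each player has a dormant action at all times. If that action is 2, her opponent has
$$\max_ju_j\ge\tfrac23u_1+\tfrac13u_2=\tfrac13-o(1),$$
and the other labels are symmetric. Summing over the two players gives $\mathrm{NG}\ge2/3-o(1)\ge1/2$. ∎
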